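\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\lex}{\operatorname{lex}}

\title{Irreducible Instances: On the Size of Preserved Diminutions of ASP Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{diminution} eases the grounding of an answer set program by instantiating its variables over only part of the Herbrand universe. We ask how many constants an admissible diminution needs, in the worst case over consistent instances, to preserve the values of $s$ goal constants. An encoding is \emph{bounded} if this number is finite for every $s$. For the direct encodings of finite-domain constraint satisfaction problems, we determine the fastest possible growth. For every $k\ge1$ we construct a bounded encoding that needs $2^{2^{\Theta(s^k)}}$ constants, and we prove that every bounded encoding of this class needs at most $2^{2^{\mathrm{poly}(s)}}$. If the constraints do not mention the goals, the upper bound drops to a polynomial and boundedness is decidable. For term-preserved programs no such bound exists: one fixed encoding is bounded, but not by any computable function. All results hold for safe diminutions as well and use no complexity assumption.
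\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) separates a fixed encoding from the facts of an instance, and most systems instantiate the encoding before they search. This is costly when an instance has many constants, even if the user cares about only a few. In graph coloring, for example, one may write the following rules for each of three colors and ask only about the vertices marked as goals:
\begin{verbatim}
red(X)    :- elem(X), not green(X), not blue(X).
outRed(X) :- goal(X), red(X).
:- arc(X,Y), red(X), red(Y).
\end{verbatim}

Yang, Zhu, Wu and Ji~\cite{yang} proposed grounding over a subset of the constants, called a \emph{diminution}. It is \emph{admissible} if every resulting answer set extends to an answer set of the full program, and \emph{preserved} if, in addition, no output atom is lost. Ideally its size depends on the number $s$ of goals and not on the size of the instance. The difficulty is that admissibility is a fixed-point condition. A constant added to exclude one spurious answer set brings its own choices, and these may call for further constants.

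We study how far this process can go. Let $\mu(s)$ be the worst-case size of a smallest preserved admissible diminution, over consistent instances with at most $s$ goals. An encoding is \emph{bounded} if $\mu$ is finite everywhere. Otherwise it has arbitrarily large instances, with a fixed number of goals, from which no constant can be dropped. Our main class is that of \emph{template encodings}, the direct encodings of finite-domain constraint satisfaction problems, such as the one above. We prove the following.
\begin{enumerate}
\item For every $k\ge1$, some template encoding has $\mu(s)=2^{2^{\Theta(s^k)}}$ (Theorem~\ref{thm:lower}).
\item This is the worst that can happen: every bounded template encoding has $\mu(s)\le 2^{2^{\mathrm{poly}(s)}}$ (Theorem~\ref{thm:upper}).
\item A template encoding whose constraints ignore the goals is either polynomially bounded or not bounded at all, and one can decide which (Theorems~\ref{thm:upper} and~\ref{thm:decide}).
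\item Some term-preserved encoding is bounded, but not by a computable function (Theorem~\ref{thm:bb}).
\end{enumerate}

After discussing related work and fixing notation, we define bounded encodings and illustrate them. We then give the two constructions, followed by the upper bounds. Two proofs are deferred to the appendix.

\section{Related Works}

Yang et al.~\cite{yang} give sufficient conditions for admissibility and safety, prove that both are $\mathsf{coNP}$-hard to check, and measure savings experimentally. Their revised paper~\cite{yang2} proves $\Pi_2^P$-completeness of checking for normal programs, measured in the size of the grounding. Omission-based abstraction~\cite{saribatur} raises similar verification problems for ground programs. Those results concern the cost of checking a reduction. Ours concern whether a small one exists.

Template encodings correspond to the homomorphism problems of Feder and Vardi~\cite{fv}. The closest work on these is the theory of \emph{finite duality}, that is, of templates whose minimal unsatisfiable instances have bounded size~\cite{llt}, and its connection with the extension of partial homomorphisms~\cite{bbdl}. Finite duality controls one step of the process above, but not its iteration (Example~\ref{ex:path}). Identifying elements that have equal neighborhood types, as in our Lemma~\ref{lem:ladder}, is a known device in this area~\cite{hh}. Sankaran~\cite{sankaran} studies a different finite L\"owenheim--Skolem property, in which a small substructure must satisfy the same sentences up to a given quantifier rank.

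There is also an analogy with the \emph{chase} for existential rules. A Skolem chase that terminates on all databases has polynomial size~\cite{marnette}, whereas a terminating standard chase can be far larger~\cite{kmr}. We borrow from that area the idea of squaring a set repeatedly by creating an element for each pair~\cite{cgp,kmr}. Our setting differs in that we minimize over all admissible subsets of an adversarial instance, and each constraint inspects one input fact. The encoding of computations in Theorem~\ref{thm:bb} follows the method of Trakhtenbrot~\cite{trakh}.

\section{Preliminaries}

\subsection{Basic Definitions}

We use function-free normal programs with constraints, and the following notions from~\cite{yang}. For a subset $D$ of the Herbrand universe $HU(P)$, the program $P|_D$ is obtained by substituting constants of $D$ for the variables of $P$ in all possible ways. In particular, all facts are kept. The set $D$ is an \emph{admissible} diminution if every answer set of $P|_D$ is contained in an answer set of $P$. It is \emph{safe} if, in addition, every answer set of $P$ contains one of $P|_D$. An admissible or safe diminution is \emph{$\mathcal P_{remain}$-preserved} if every answer set of $P|_D$ has the same atoms over the predicates in $\mathcal P_{remain}$ as some answer set of $P$.

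A normal program is \emph{term-preserved} if every variable and constant in the body of a rule also occurs in its head.

\subsection{Encodings and Templates}

Fix a finite set $\tau$ of predicates of positive arity. A \emph{structure} is a finite set of constants, called \emph{elements}, with a set of $\tau$-facts over them. An \emph{instance} is a nonempty structure $A$ with a set $S\subseteq A$ of \emph{goals}. It is given to a program as its $\tau$-facts, the facts $\mathtt{elem}(x)$ for $x\in A$, and the facts $\mathtt{goal}(x)$ for $x\in S$. We write $A[D]$ for the part induced by $D$.

A \emph{guess-and-check encoding} $\Pi$ has a finite set $H$ of \emph{values}. For each $a\in H$ it contains the rules
\[
\mathtt{val}_a(X)\gets \mathtt{elem}(X),\ \{\mathit{not}\ \mathtt{val}_{a'}(X)\}_{a'\ne a}.
\qquad
\mathtt{out}_a(X)\gets \mathtt{goal}(X),\ \mathtt{val}_a(X).
\]
Its other rules are safe, constant-free constraints, built from input literals and positive $\mathtt{val}$ atoms. Throughout, $P=\Pi\cup A$ and $\mathcal P_{remain}=\{\mathtt{out}_a\mid a\in H\}$.

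The answer sets of $P|_D$ correspond to the maps $D\to H$ that violate no constraint instantiated over $D$. We call these maps \emph{solutions on $D$}. A restriction of a solution is a solution. The instance is \emph{consistent} if there is a solution on $A$.

A \emph{template} consists of $H$, a relation $r^H$ on $H$ for each $r\in\tau$, and a nonempty set $G\subseteq H$. Its \emph{template encoding} is the guess-and-check encoding with the constraints
\begin{align*}
&\gets r(X_1,\dots,X_k),\ \mathtt{val}_{a_1}(X_1),\dots,\mathtt{val}_{a_k}(X_k). &&\text{for }(a_1,\dots,a_k)\notin r^H,\\
&\gets \mathtt{goal}(X),\ \mathtt{val}_a(X). &&\text{for }a\notin G.
\end{align*}
It is \emph{goal-blind} if $G=H$. A map $h$ \emph{satisfies} a fact $r(\bar x)$ if $h(\bar x)\in r^H$, and is a \emph{homomorphism} of a structure if it satisfies all its facts. The solutions are thus the homomorphisms that send goals into $G$.

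\section{Definitions and Properties of Bounded Encodings}

\begin{definition}[Closed Set]
Let $A$ be a consistent instance of a guess-and-check encoding. A set $D\subseteq A$ is \emph{closed} if $S\subseteq D$ and every solution on $D$ extends to a solution on $A$. The instance is \emph{irreducible} if $A$ is its only closed set.
\end{definition}

\begin{proposition}
For a consistent instance, the preserved admissible diminutions, the preserved safe diminutions and the closed sets coincide.
\end{proposition}
\begin{proof}
Containment of answer sets is extension of solutions, so $D$ is admissible iff every solution on $D$ extends. Safety follows from admissibility because solutions restrict. The program $P|_D$ has an answer set, and the $\mathtt{out}$ atoms of each one record the values on $S\cap D$. Hence an admissible $D$ is preserved iff $S\subseteq D$.
\end{proof}

\begin{definition}[Bounded Encoding]
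For $s\ge1$, let $\mu_\Pi(s)$ be the supremum, over consistent instances with at most $s$ goals, of the size of a smallest closed set. The encoding $\Pi$ is \emph{bounded} if $\mu_\Pi(s)<\infty$ for every $s$.
\end{definition}

\begin{proposition}\label{prop:irr}
If $\mu_\Pi(s)=\infty$, there are arbitrarily large irreducible instances with at most $s$ goals.
\end{proposition}
\begin{proof}
Let $D\neq\emptyset$ be a smallest closed set of $A$. A closed set of $A[D]$ is closed in $A$, so $A[D]$ is irreducible.
\end{proof}

All our lower bounds use the following test.

\begin{lemma}[Removal Test]\label{lem:test}
Let $D$ be closed, $Y\subseteq D$ and $z\in A\setminus Y$. If the restriction to $Y$ of some solution on $A\setminus\{z\}$ extends to no solution on $A$, then $z\in D$.
\end{lemma}
\begin{proof}
Otherwise that solution restricts to a solution on $D$ that does not extend.
\end{proof}

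\begin{example}[Graph Coloring]\label{ex:col}
Take vertices $v_0,\dots,v_n$ and, for $1\le i\le n$, an edge $a_ib_i$ whose ends are both adjacent to $v_{i-1}$ and $v_i$. Let $S=\{v_0,v_n\}$. Every $3$-coloring gives the two goals the same color, but they can differ once any other vertex is deleted. The instance is irreducible, so $\mu(2)=\infty$.
\end{example}

\begin{example}[Unboundedness from Iteration]\label{ex:path}
Let $G=H=\{0,1\}$ and $e^H=\{(0,0),(0,1)\}$. A partial assignment that does not extend is always refuted by a single fact. Yet the path $e(x_0,x_1),\dots,e(x_{n-1},x_n)$ with the goal $x_0$ is irreducible. Deleting $x_{i+1}$ allows $x_i$ to take the value $1$, so a closed set containing $x_i$ contains $x_{i+1}$.
\end{example}

\begin{example}[Polynomial Growth]\label{ex:poly}
Let $G=H=\{0,1,*\}$ and $r^H=(\{0,1\}^k\setminus\{(1,\dots,1)\})\times\{*\}$. Start from $S$ and add, for each goal that occurs in a fact, the elements of one such fact. Then add, for each $k$-tuple $\bar x$ over this set, one $z$ with $r(\bar x,z)$ if there is one. Every solution on the result extends using the values $0$ and $*$. Conversely, $s$ goals with one fact and a private $z$ for each $k$-subset form an irreducible instance. Hence $\mu(s)=\Theta(s^k)$.
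\end{example}

\section{Lower Bounds for Bounded Encodings}

\subsection{Template Encodings}

We construct an encoding in which the number of required constants is roughly squared at each of $\Theta(s^k)$ levels. The main task is to keep it bounded. A template cannot forbid an instance to arrange its levels in a cycle, so we make the squaring constraint redundant on every cycle.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is a template encoding $\Pi_k$, with eight values and one relation, such that for all $s\ge k+8$,
\[
2^{2^{\lfloor (s-8)/k\rfloor^k-1}}\ \le\ \mu_{\Pi_k}(s)\ \le\ \bigl(20s^{4k}\bigr)^{2^{s^k}}.
\]
\end{theorem}
\begin{proof}
There are four \emph{signs} $-,0,+,*$, and $G=\{-,0,+\}$. The other four values are pairs of bits, called the \emph{height} and the \emph{mark}. For $\bar t\in G^k$, let $\lex(\bar t)=1$ if $\bar t$ has a nonzero entry and the first one is $+$, and let $\lex(\bar t)=0$ otherwise.

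The relation $r^H$ consists of tuples $(\bar t,\bar u,x,y,z)$, where $\bar t,\bar u$ are $k$-tuples of signs and $x,y,z$ are pairs. Such a tuple belongs to $r^H$ iff $*$ occurs in it or both of the following hold:
\begin{enumerate}
\item[(R1)] $x$ and $y$ have height $\lex(\bar t)$, $z$ has height $\lex(\bar u)$, and $\lex(\bar t)\le\lex(\bar u)$;
\item[(R2)] if $\lex(\bar t)<\lex(\bar u)$, then $x$ and $y$ do not both have mark $1$.
\end{enumerate}

\emph{Lower bound.} Let $n=\lfloor(s-8)/k\rfloor$ and $N=n^k$. Take goals $e_{i,c}$ for $1\le i\le k$ and $0\le c<n$. List the tuples in $\{0,\dots,n-1\}^k$ lexicographically, with indices $0,\dots,N-1$. If $(c_1,\dots,c_k)$ has index $\lambda$, put $\bar t_\lambda=(e_{1,c_1},\dots,e_{k,c_k})$.

Let $V_0$ consist of eight new elements. For each $x\in V_0$, add a goal $p_x$, new elements $x',x''$, and the fact $r((p_x,\dots,p_x),\bar t_0,x',x'',x)$. For $\lambda<N-1$, let $V_{\lambda+1}$ contain a new element $z_{xy}$ for each two-element subset $\{x,y\}\subseteq V_\lambda$, and add one fact
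\[
r(\bar t_\lambda,\bar t_{\lambda+1},x,y,z_{xy}).
\]
There are $kn+8\le s$ goals. Setting every sign, height and mark to $0$ gives a solution.

Let $D$ be closed and $x\in V_0$. Changing the value of $p_x$ to $+$ in this solution violates only the fact containing $p_x$. That fact contains $x$ and cannot be satisfied under these goal values. By Lemma~\ref{lem:test}, $V_0\subseteq D$.

Suppose that $V_\lambda\subseteq D$, and consider $z_{xy}\in V_{\lambda+1}$. Let $(c_1,\dots,c_k)$ have index $\lambda$. Give $e_{i,c}$ the sign of $c-c_i$, so that $\lex$ is $1$ on $\bar t_\kappa$ exactly when $\kappa>\lambda$. Give height $1$ to the elements of the sets $V_\kappa$ with $\kappa>\lambda$, give mark $1$ to $x$ and $y$, and leave everything else at $0$. Only the fact that introduced $z_{xy}$ is violated, and no value of $z_{xy}$ satisfies it. Lemma~\ref{lem:test}, with $Y=S\cup\{x,y\}$, gives $z_{xy}\in D$.

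Thus $V_{N-1}\subseteq D$. Since $|V_{\lambda+1}|\ge|V_\lambda|^2/4$, we have $|V_\lambda|\ge4\cdot2^{2^\lambda}$.

\emph{Upper bound.} Let $A$ be any consistent instance with at most $s$ goals. Call an element an \emph{item} if it occurs in one of the last three positions of a fact. By consistency, an item is not a goal and never occurs in the first $2k$ positions. A fact $r(\bar t,\bar u,x,y,z)$ is \emph{active} if $\bar t,\bar u\in S^k$. It then \emph{ties} $x$ and $y$ to $\bar t$, and $z$ to $\bar u$.

Define a digraph on $S^k$. It has an arc $\bar t\to\bar u$ for each active fact, and arcs in both directions between any two tuples tied to a common item. Order its strongly connected components topologically. Each item is tied to tuples of at most one component. An active fact is \emph{rising} if $\bar t$ and $\bar u$ lie in different components.

Start with $D=S$. For each arc, add the items of one or two active facts that witness it. With $M=s^{2k}$, this gives $|D|\le10M$. Now process the components in order. For each $(\bar t,\bar u,x,y)$ with $\bar t$ in the current component and $x,y\in D$, add one $z$ such that $r(\bar t,\bar u,x,y,z)$ is a rising fact, if there is one.

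Items added in this way are tied to later components. So at the end, every rising fact with $x,y\in D$ has a counterpart in $A[D]$ with the same $\bar t,\bar u,x,y$. One component adds at most $M|D|^2$ items, and therefore at most squares the quantity $2M|D|$. There are at most $s^k$ components, so $|D|\le(20M^2)^{2^{s^k}}$.

Let $h$ be a solution on $D$. All arcs are witnessed in $A[D]$, so $\lex(h(\bar t))$ is nondecreasing along arcs and constant on components. Every item in $D$ occurs in an active fact of $A[D]$, so its height is the constant of its component. Give each item outside $D$ mark $0$, and as height the constant of its component, or $0$ if it has none. Give all remaining elements the value $*$.

Inactive facts are now satisfied, and active facts satisfy (R1). A fact violating (R2) would be rising and have $x,y\in D$. Its counterpart in $A[D]$ would then be violated by $h$. Hence $D$ is closed.
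\end{proof}

\subsection{Term-Preserved Programs}

Replace each constraint $\gets B$ of a guess-and-check encoding by $f(\bar X)\gets B,\mathit{not}\ f(\bar X)$, where $f$ is fresh and $\bar X$ lists the variables of $B$. This makes $P$ term-preserved and leaves the answer sets of every $P|_D$ unchanged.

Theorem~4 of~\cite{yang} asserts that every set of constants is a safe diminution of a consistent term-preserved program, which would give $\mu(s)\le s$. Example~\ref{ex:col} refutes this already for $n=1$. The splitting argument in~\cite{yang} needs the upper part of the program to remain consistent, a hypothesis that is explicit in~\cite[Proposition~6]{yang2}. We show that no computable bound can replace $s$, even for a single bounded encoding.

\begin{theorem}\label{thm:bb}
There is a bounded guess-and-check encoding $\Pi$ with two values, and hence a term-preserved one, such that $\mu_\Pi$ has no computable upper bound.
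\end{theorem}
\begin{proof}
Take a cellular automaton on the positions $0,1,2,\dots$ with local rule $F$ of radius one, in which position $0$ sees a border symbol $\#$ on its left. Let $\mathit{time}(m)$ be the first time at which position $0$ holds the symbol $\mathit{halt}$, starting from $1^m000\cdots$. By the usual simulation of Turing machines, we may choose $F$ so that finiteness of $\mathit{time}(m)$ is undecidable. Let $\mathit{bb}(s)$ be the largest finite $\mathit{time}(m)$ with $m\le s$, or $0$ if there is none. This function has no computable upper bound.

The input predicates are $\mathtt{start}/2$, $\mathtt{step}/3$, $\mathtt{last}/1$, $\mathtt{one}/1$, $\mathtt{lt}/2$, and one binary predicate for each symbol of the automaton. Call $x$ \emph{initial} if $\mathtt{start}(o,x)$ holds for some $o$. Write $x\to y$ if $\mathtt{step}(x,y,o)$ holds for some $o$, called a \emph{tag} of the step. The following conditions are universal and use no equality, so they can be written as constraints.
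\begin{enumerate}
\item In $\mathtt{start}(o,x)$, $\mathtt{step}(x,y,o)$ and $\mathtt{last}(x)$, the element $o$ is a goal and $x,y$ are not.
\item The relation $\mathtt{lt}$ is transitive and contains $\to$. If $x\to y$ and $\mathtt{one}(y)$, then $\mathtt{one}(x)$.
\item The facts $\mathtt{step}(x,y,o)$, $\mathtt{step}(x',y',o)$, $\mathtt{lt}(x,x')$ and $\mathtt{one}(x')$ never hold together.
\item Each pair $(t,p)$ carries exactly one symbol $\gamma(t,p)$. For initial $t$, this symbol is $1$ if $\mathtt{one}(p)$ and $0$ otherwise.
\item Let $t\to t'$ and $p\to p^+$. If $p^-\to p$, then $\gamma(t',p)=F(\gamma(t,p^-),\gamma(t,p),\gamma(t,p^+))$. If $p$ is initial, then $\gamma(t',p)=F(\#,\gamma(t,p),\gamma(t,p^+))$.
\item Let $p$ be initial. If $\mathtt{last}(t)$, then $\gamma(t,p)=\mathit{halt}$. If $t\to t'$, then $\gamma(t,p)\ne\mathit{halt}$.
\end{enumerate}
Three more constraints concern the guess:
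\begin{gather*}
\gets\mathtt{start}(O,X),\mathtt{val}_1(O),\mathtt{val}_0(X).\qquad
\gets\mathtt{step}(X,Y,O),\mathtt{val}_1(X),\mathtt{val}_0(Y).\\
\gets\mathtt{last}(X),\mathtt{val}_1(X).
\end{gather*}

Consider a consistent instance with at most $s$ goals. A \emph{run} of a goal $o$ is a walk $x_0\to\dots\to x_n$ with $\mathtt{start}(o,x_0)$ and $\mathtt{last}(x_n)$. By condition 2, $\mathtt{one}$ holds exactly on a prefix of the run, say of length $m$. By conditions 1--3, the first $\min(m,n)$ steps have distinct goals as tags. So if $n>s$, then $m\le s$. By conditions 4 and 5 and induction on $i$, $\gamma(x_i,x_j)$ is the symbol at time $i$ and position $j$ on input $m$, whenever $i+j\le n$. Condition 6 gives $n=\mathit{time}(m)$. Every run therefore has $n\le\max(s,\mathit{bb}(s))$.

Let $D$ consist of the goals and one run for each goal that has one. A solution on $D$ is $0$ on these runs and on their goals. Extend it by giving $1$ to the elements reachable, through $\mathtt{start}$ and $\to$, from a goal of value $1$, and $0$ to the other elements outside $D$. No element so reached is a goal, is last, or lies on a chosen run. Thus $D$ is closed, and $\mu_\Pi(s)\le s(\max(s,\mathit{bb}(s))+2)$.

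Conversely, let $m\le s$ and $n=\mathit{time}(m)<\infty$. Take $s$ goals and a single run $x_0,\dots,x_n$ of one goal $o$, with distinct tags on its first $\min(m,n)$ steps. Let $\mathtt{lt}$ be the order of the run, and let $\mathtt{one}(x_i)$ hold for $i<m$. Let $\gamma(x_i,x_j)$ be the true computation table, and let $\gamma=0$ on all other pairs. This instance is consistent. The goal $o$ cannot take the value $1$, but it can once any $x_i$ is deleted. By Lemma~\ref{lem:test}, $\mu_\Pi(s)\ge\mathit{bb}(s)$.
\end{proof}

\section{Upper Bounds for Bounded Encodings}

We now show that, for template encodings, finiteness of $\mu$ alone implies a bound of the form in Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be a bounded template encoding. There is a constant $k$, depending on $\Pi$, for which the following hold.
\begin{enumerate}
\item $\mu_\Pi(s)\le2^{2^{(s+1)^k}}$ for all $s$.
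\item If $\Pi$ is goal-blind, then $\mu_\Pi(s)\le(s+1)^k$ for all $s$, and a closed set within this bound can be computed from a consistent instance in polynomial time.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:lower} and Example~\ref{ex:poly}, neither part holds with a $k$ independent of $\Pi$.

The proof grows a diminution by repeatedly refuting a spurious solution. We first show that each refutation is small. We then bound the length of a sequence of refutations in which each is caused by the previous one: a long sequence could be made periodic, and would force arbitrarily many elements from a fixed number of goals. Fix a bounded template encoding, and let $q=|H|$.

\subsection{Certificates and Derivations}

A \emph{listed instance} is a structure in which some elements, the \emph{anchors}, carry lists $L(x)\subseteq H$. Its solutions are the homomorphisms that respect the lists. Closed sets are defined as before, with anchors in place of goals, and Lemma~\ref{lem:test} remains valid.

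A family $\mathcal U$ of subsets of $H$ is \emph{bounded} if, for every $t$, there is an $m(t)$ such that every consistent listed instance with at most $t$ anchors and lists from $\mathcal U$ has a closed set of size at most $m(t)$. Our hypothesis says that $\{G\}$ is bounded. Fix an inclusion-maximal bounded family $\mathcal U$ containing $G$. Two values are \emph{compatible} if some member of $\mathcal U$ contains both.

Suppose that a partial map $\nu$ on a structure extends to no homomorphism. A \emph{certificate} for $\nu$ is an inclusion-minimal set of facts that no extension of $\nu$ satisfies. Its elements in the domain of $\nu$ are its \emph{pins}, and the others are \emph{inner}. By minimality, a certificate is connected, and for each inner element $z$, some extension of $\nu$ satisfies all its facts that avoid $z$.

\begin{lemma}[Small Certificates]\label{lem:small}
There is a constant $b\ge2$ with the following property. If a structure has a homomorphism $g$, and $\nu(x)$ is compatible with $g(x)$ wherever it is defined, then every certificate for $\nu$ has at most $b$ facts and at most $b$ elements.
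\end{lemma}
\begin{proof}
Keep only the certificate, and merge pins that have the same pair $(g(x),\nu(x))$. Distinct facts remain distinct: two facts with the same image are satisfied by the same extensions of $\nu$, so one of them would be redundant. Make each merged pin an anchor, with a list from $\mathcal U$ that contains both values of its pair.

This listed instance has at most $q^2$ anchors, and $g$ shows that it is consistent. By Lemma~\ref{lem:test}, its closed sets contain every inner element. It therefore has at most $m(q^2)$ elements. This bounds the number of facts of the certificate, and hence the number of its elements.
\end{proof}

\begin{definition}[Cell and Derivation]
A \emph{cell} is a set of at most $b$ facts on at most $b$ elements, together with a map $\nu$ on some of these elements, the \emph{pins}, and another of its elements, the \emph{root}. We require that no extension of $\nu$ satisfies all the facts, and that some extension satisfies those that avoid the root.

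A \emph{derivation} $T$ is a rooted structure defined inductively. It is either a single element, called a \emph{leaf}, or is obtained from a cell, its \emph{top cell}, by identifying each pin $y$ with the root of a separate derivation $T_y$ such that $\nu(y)\in L(T_y)$. In the second case its root is that of the cell. Here $L(T)$ is the set of values taken at the root by the homomorphisms of $T$ that map all leaves into $G$.
\end{definition}

\begin{lemma}\label{lem:lists}
$L(T)\in\mathcal U$ for every derivation $T$.
\end{lemma}
\begin{proof}
For a leaf, $L(T)=G$. Otherwise let $C$ be the top cell and $U=L(T)$. By induction, $L(T_y)\in\mathcal U$ for each pin $y$. With these lists on its pins, $C$ allows exactly the root values in $U$. By maximality, it suffices to show that $\mathcal U\cup\{U\}$ is bounded.

Let $B$ be a consistent listed instance with at most $t$ anchors and lists from $\mathcal U\cup\{U\}$. For each anchor $x$ with list $U$, attach a private copy of $C$ with root $x$, anchor its pins with their lists, and let $x$ cease to be an anchor. The result $B'$ has at most $tb$ anchors, all with lists from $\mathcal U$. The restrictions of its solutions to $B$ are exactly the solutions of $B$. Let $D'$ be a closed set of $B'$ with $|D'|\le m(tb)$.

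Every former anchor $x$ lies in $D'$. To see this, take a solution of $B'$, delete $x$, and redefine the solution on the rest of the copy at $x$ by an extension of $\nu$ that satisfies the facts avoiding $x$. Then apply Lemma~\ref{lem:test}.

So $D=D'\cap B$ contains all anchors of $B$. A solution on $D$ in $B$ respects the lists $U$, and hence extends over the attached copies. This gives a solution on $D'$, which extends to $B'$ and then restricts to $B$. Thus $D$ is closed.
\end{proof}

\subsection{Ladders}

A \emph{rung} is a derivation other than a leaf in which one pin of the top cell is designated as the \emph{entry}. The other pins of the top cell are its \emph{sides}. The \emph{chain} of rungs $T_1,\dots,T_d$ is formed from disjoint copies by identifying the root of each rung with the entry of the next. An entry keeps the derivation attached to it in its own rung.

We use rungs in two modes. In the \emph{labelled} mode, every leaf has a label from a finite set $\Lambda$, and no entry is a leaf. In the \emph{unlabelled} mode, allowed only when $G=H$, there are no labels and $\Lambda=\emptyset$. For $\sigma:\Lambda\to G$, a \emph{$\sigma$-homomorphism} is a homomorphism that gives each leaf labelled $\lambda$ the value $\sigma(\lambda)$. In both modes it maps all leaves into $G$.

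\begin{definition}[Ladder]
A sequence of rungs $T_1,\dots,T_d$ is a \emph{ladder} if, for each $j$, there are a map $\sigma_j:\Lambda\to G$ and
\begin{enumerate}
\item a $\sigma_j$-homomorphism $g_j$ of the whole chain, and
\item a $\sigma_j$-homomorphism $h_j$ of the chain of $T_1,\dots,T_j$ with the root of $T_j$ and its facts deleted,
\end{enumerate}
such that $h_j=g_j$ on the sides of $T_1,\dots,T_j$, and $h_j$ extends the map $\nu$ of the top cell of $T_j$.
\end{definition}

\begin{lemma}[Short Ladders]\label{lem:ladder}
There is an integer $c$, computable from the template and $b$, such that every ladder has fewer than $(|\Lambda|+2)^c$ rungs.
\end{lemma}

The proof is given in Appendix~\ref{app:ladder}.

\subsection{Constructing the Diminution}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be consistent, with goals $x_1,\dots,x_s$. We may assume $s\ge1$, since otherwise $\emptyset$ is closed. We maintain a sequence $D=(x_1,x_2,\dots)$ that starts with the goals, and write $X_i=\{x_1,\dots,x_i\}$. For $i=s,s+1,\dots$, as long as $i\le|D|$, we run the following stage.
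\begin{quote}
\textbf{Stage $i$.} While there is a solution $h$ on $D$ such that $h|_{X_i}$ does not extend to a solution on $A$, choose a certificate $C$ for $h|_{X_i}$ in $A$, and append to $D$ the elements of $C$ that it lacks.
\end{quote}
Each round appends an element, since otherwise $h$ would satisfy $C$. The procedure therefore stops, and its last stage shows that $D$ is closed.

After stage $i$, every solution on $D$ has an extendable restriction to $X_i$, and this remains true as $D$ grows. Consequently, for $i>s$, every certificate chosen in stage $i$ has $x_i$ as a pin.

\emph{Size of a stage.} We assign to each $x\in D$ a derivation $T(x)$ with a fact-preserving map into $A[D]$ that sends the root to $x$ and each leaf to the goal that labels it. For a goal, $T(x)$ is a leaf labelled $x$. Composing with this map shows that every solution on $D$ or on $A$ gives $x$ a value in $L(T(x))$.

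By Lemmas~\ref{lem:lists} and~\ref{lem:small}, the next certificate $C$ thus has at most $b$ facts and $b$ elements. For an element $z$ appended with $C$, the top cell of $T(z)$ is a copy of $C$, with root $z$ and with $\nu=h$ on the pins. At each pin $y$ we attach a copy of $T(y)$.

Once $C$ lies in $A[D]$, no solution on $D$ extends this $\nu$. Different rounds therefore use different maps $\nu$, and stage $i$ appends at most $b(qi+1)^b$ elements.

\emph{Generations.} Goals have generation $0$, and elements appended in stage $s$ have generation $1$. An element appended in stage $i>s$ has \emph{parent} $x_i$, and its generation exceeds that of $x_i$ by one. Generations do not decrease along $D$. If $n_d$ elements have generation at most $d$, then $n_{d+1}\le n_d+n_d\,b(qn_d+1)^b$. So for a constant $\kappa$,
\begin{equation}\label{eq:gen}
n_d+1\le(s+1)^{\kappa^d}.
\end{equation}

\emph{Number of generations.} Let $z_0,\dots,z_d$ have generations $1,\dots,d+1$, each being the parent of the next. We claim that the derivations $T_j=T(z_j)$, $1\le j\le d$, with the copies of $z_{j-1}$ in their top cells as entries, form a labelled ladder with $\Lambda=S$.

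Their maps into $A$ combine into a fact-preserving map $\pi$ on the chain. Fix $j$ and write $z_{j-1}=x_i$. Let $h$ be the solution used in the round that appended $z_j$, and let $g$ be a solution on $A$ that agrees with $h$ on $X_{i-1}$. Note that $S\subseteq X_{i-1}$. Put $\sigma_j=h|_S$ and $g_j=g\circ\pi$.

The rungs $T_1,\dots,T_{j-1}$ and the derivations at the pins of the top cell of $T_j$ are mapped into the domain of $h$. Define $h_j=h\circ\pi$ there. On the rest of that top cell, use an extension of $\nu$ that satisfies the facts avoiding the root. For $\ell\le j$, the sides of $T_\ell$ are mapped to elements that precede $z_{\ell-1}$, and so into $X_{i-1}$. Hence $h_j=g_j$ on these sides, and the claim holds.

By Lemma~\ref{lem:ladder}, no generation exceeds $(s+2)^c$, and \eqref{eq:gen} gives the first part. If $G=H$, erasing the labels leaves an unlabelled ladder. Then no generation exceeds $2^c$, and \eqref{eq:gen} is a polynomial bound.

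\emph{Running time.} If $G=H$, all values are compatible. By Lemma~\ref{lem:small}, we can test whether a partial map extends to $A$ or to $A[D]$ by inspecting all sets of at most $b$ facts. To run a round, search for a map on at most $b$ elements of $X_i$ that extends to $A[D]$ but not to $A$. Extend it to $h$ one element at a time, and find a certificate by enumeration. There are at most $|A|$ rounds and $|A|$ stages.
\end{proof}

\begin{theorem}\label{thm:decide}
It is decidable whether a given goal-blind template encoding is bounded.
\end{theorem}

The proof combines Lemma~\ref{lem:ladder} with the decidability of finite duality. It is given in Appendix~\ref{app:decide}.

\section{Conclusion}

Requiring that every restricted answer set extend can make a diminution very large, even when its size is independent of the instance. For bounded template encodings the worst case is doubly exponential in a polynomial of the number of goals, and it is polynomial when the constraints ignore the goals. For bounded term-preserved encodings it need not have a computable bound. These lower bounds apply to every method of selecting constants for the given encoding, including learned proposals refined by solver feedback. We leave open whether boundedness is decidable for all template encodings, and what growth is possible when a constraint may join several positive input atoms.

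\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Let $T_1,\dots,T_d$ be a ladder, and put $g=g_1$. For a pin $y$ of a top cell, write $L(y)$ for the set $L(T_y)$ of the derivation attached at $y$. It belongs to $\mathcal U$ by Lemma~\ref{lem:lists}. Every $\sigma$-homomorphism defined on that derivation gives $y$ a value in $L(y)$.

\paragraph{Types.}
The top cell of a rung has depth $1$, the top cells of the derivations at its pins have depth $2$, and so on. The \emph{crown} of a rung is the union of its cells of depth at most $b+1$. We use the following observation, for chains and for chains closed into a cycle.
\begin{quote}
$(\ast)$ A connected set of at most $b$ facts lies in at most $b$ consecutive rungs. If it contains an element of the top cell of a rung, it lies in their crowns.
\end{quote}
Indeed, facts that share an element belong to the same rung or to adjacent rungs. Moreover, connecting a fact of depth $\ell$ to a cell of depth $1$ takes a fact of each depth $2,\dots,\ell$.

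The \emph{type} of a rung is the isomorphism type of its crown together with the following data: the top cell with its root, entry, sides and map $\nu$; the sets $L(y)$ of its pins; the labelled leaves in the crown and their labels; and the values of $g$ on the crown. Crowns have bounded size, so there are at most $\theta=(|\Lambda|+2)^{c'}$ types, for a computable $c'$. Fix isomorphisms between crowns of equal type.

Let $w=3b+1$. We derive a contradiction from $d\ge w(\theta^w+1)$, which proves the lemma.

\paragraph{A periodic sequence.}
Two disjoint blocks of $w$ consecutive rungs have the same sequence of types. So there are $i\ge0$ and $p\ge w$ such that $T_{i+\ell}$ and $T_{i+p+\ell}$ have the same type for $1\le\ell\le w$. Let $(R_n)_{n\in\mathbb Z}$ have period $p$, with $R_n=T_{i+n}$ for $1\le n\le p$. Any $w$ consecutive members of this sequence have the same types as some $w$ consecutive rungs of the ladder.

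Let $Z$ be the chain of $R_1,\dots,R_p$, closed into a cycle by identifying the last root with the first entry. Indices in $Z$ are read modulo $p$. The two identified elements have the same $g$-value, because $T_{i+1}$ and $T_{i+p+1}$ have the same type. Hence $g$ induces a $\sigma_1$-homomorphism of $Z$, still called $g$. Every homomorphism of $Z$ also acts, by periodicity, on any chain of consecutive $R_n$.

\paragraph{A large listed instance.}
For $N\ge1$, form the chain of $R_1,\dots,R_N$ and keep only the top cells. Identify corresponding sides of $R_n$ and $R_{n'}$ whenever $n\equiv n'\pmod p$. Make each side, and the entry of $R_1$, an anchor with its list $L(y)$. This listed instance $E_N$ has at most $pb+1$ anchors, and $g$ shows that it is consistent.

We prove the following for each $1\le n\le N$:
\begin{quote}
$(\ast\ast)$ $E_N$ without the root of $R_n$ has a solution that extends the map $\nu$ of the top cell of $R_n$.
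\end{quote}
Each pin of that cell is an anchor or the previous root. So by $(\ast\ast)$, Lemma~\ref{lem:test} and induction on $n$, every closed set of $E_N$ contains all $N$ roots. For $N>m(pb+1)$, this contradicts the boundedness of $\mathcal U$.

Fix $n$, and choose $j$ such that $R_{n+\ell}$ and $T_{j+\ell}$ have the same type for $-2b\le\ell\le b$. Put $\sigma=\sigma_j$.

\paragraph{Step 1: a periodic homomorphism.}
Define a partial map $\alpha$ on $Z$. It sends labelled leaves to their $\sigma$-values, and the sides of $R_{n-b},\dots,R_n$ to the values of $g_j$ on the corresponding sides of $T_{j-b},\dots,T_j$. The two prescriptions agree on a side that is a labelled leaf, since types record labels. Wherever $\alpha$ is defined, $\alpha(y)$ and $g(y)$ both lie in $G$ or both lie in $L(y)$. So Lemma~\ref{lem:small} applies.

Suppose that $\alpha$ has a certificate $K$. It is connected and has at most $b$ facts. There are three cases.
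\begin{enumerate}
\item $K$ contains a side of $R_{n-b},\dots,R_n$. By $(\ast)$, it lies in the crowns of $R_{n-2b+1},\dots,R_{n+b-1}$. These are fewer than $p$ rungs, so their crowns form a copy of those of $T_{j-2b+1},\dots,T_{j+b-1}$.
\item $K$ contains no such side and lies in one rung. That rung is itself a rung of the ladder.
\item $K$ contains no such side and has facts in several rungs. It then contains an entry. By $(\ast)$, it lies in the crowns of at most $b$ consecutive rungs, and these have a copy somewhere in the ladder.
\end{enumerate}
In each case, transporting $g_j$ from the ladder gives a map that satisfies $K$. This map agrees with $\alpha$ on the pins of $K$: in the first case by the definition of $\alpha$, and in the others because all pins are labelled leaves. This is a contradiction. Hence $\alpha$ extends to a $\sigma$-homomorphism $f$ of $Z$.

\paragraph{Step 2: changing the value at the entry.}
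Let $W$ be the chain of $R_1,\dots,R_n$ with the root of $R_n$ and its facts deleted, and let $e$ be the entry of $R_n$. Define a partial map $\beta$ on $W$ that agrees with $f$ on all sides and labelled leaves, and has $\beta(e)=\nu(e)$. This is well defined, as $e$ is neither a side nor a labelled leaf. The values of $\beta$ are again compatible with those of $g$; at $e$, both lie in $L(e)$.

Suppose that $\beta$ has a certificate $K$. It contains $e$, since otherwise $f$ would satisfy it. By Lemma~\ref{lem:small} and $(\ast)$, it lies in the crowns of rungs with indices between $n-b$ and $n$. Transport $h_j$ from $T_{j-b},\dots,T_j$ to these crowns. The resulting map satisfies $K$. It agrees with $\beta$ on labelled leaves and at $e$. It also agrees on the sides, where $h_j$ equals $g_j$ and $f$ extends $\alpha$. This is a contradiction.

Hence $\beta$ extends to a $\sigma$-homomorphism $f'$ of $W$. On all pins of the top cell of $R_n$ it equals the transported $h_j$, so it extends $\nu$.

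\paragraph{Step 3: combining the two.}
On $E_N$ without the root of $R_n$, use $f'$ on the first $n$ top cells and $f$ on the others. The two parts share only sides. Both maps equal $f$ on sides, and $f$ is periodic, so the identifications are respected. All remaining facts are satisfied. The lists are respected because $f$ and $f'$ are $\sigma$-homomorphisms on the derivations at the anchors. This proves $(\ast\ast)$. \qed

\subsection{Proof of Theorem~\ref{thm:decide}}\label{app:decide}

Let $H^+$ be the template with an additional unary relation $\{a\}$ for each value $a$. A \emph{critical obstruction} is an inclusion-minimal set of facts with no homomorphism to $H^+$. We use the following result of Larose, Loten and Tardif~\cite[Lemma~4.2, Corollary~4.3 and Theorem~6.1]{llt}: given a finite relational structure, one can decide whether its critical obstructions have a bounded number of facts, and if so compute a bound.

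\paragraph{A bounded encoding has bounded obstructions.}
Since $G=H$, Lemma~\ref{lem:small} applies to every partial map on a structure that has a homomorphism. Let $O$ be a critical obstruction. If its new unary facts give two values to one element, it has two facts. Otherwise they define a partial map $\nu$, for which the $\tau$-facts of $O$ form a certificate. If these $\tau$-facts have a homomorphism, then $|O|\le2b$.

In the remaining case, $O$ consists of $\tau$-facts only. Choose $\varphi\in O$, so that $O\setminus\{\varphi\}$ has a homomorphism. Every assignment to the elements of $\varphi$ that satisfies $\varphi$ has a certificate in $O\setminus\{\varphi\}$, with at most $b$ facts. These certificates together with $\varphi$ have no homomorphism. So $|O|\le1+bq^\rho$, where $\rho$ is the largest arity.

\paragraph{The decision procedure.}
If the critical obstructions are unbounded, answer no. Otherwise, note that a certificate, together with the unary facts describing its pins, contains a critical obstruction. By minimality, this obstruction includes the whole certificate. We can therefore compute a number $b\ge2$ that bounds the facts and elements of all certificates. Define cells with this $b$, and compute the corresponding $c$ from the count of types in Appendix~\ref{app:ladder}.

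If the encoding is bounded, Lemma~\ref{lem:ladder} excludes unlabelled ladders with $2^c$ rungs. Conversely, suppose that there is none. There is then no longer one either, since an initial segment of a ladder is a ladder. The proof of Theorem~\ref{thm:upper} uses boundedness only to limit the size of certificates and the length of ladders. It therefore applies, and shows that the encoding is bounded.

It remains to test for an unlabelled ladder with $2^c$ rungs. Because $G=H$, replacing the derivation at every pin of each top cell by a leaf turns a ladder into a ladder. So we need only examine sequences of $2^c$ cells with designated entries. There are finitely many up to isomorphism, and each can be checked by enumeration. \qed

\end{document}
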